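# Farsighted Stability without Foresight: Reinforcement Learning and Single-Payoff Stable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Farsighted stable sets are meant to describe players who look ahead to the end of a chain of deviations. We show that those with a single payoff vector also describe players who do not look ahead at all. Consider a finite game in which coalitions move between states, and every state can be reached from every other. Apart from rare trembles, a player is willing to move just when her payoff is below her aspiration. Between rounds of play she may adapt her aspiration to her recent earnings, and after frequent disappointment she may restart it at her latest payoff. When rounds lengthen and trembles vanish at suitably slow rates, play settles at a payoff vector with positive probability if and only if the states with that payoff form a farsighted stable set. If the game is generic and has such a set, play settles at one almost surely, from any initial aspirations. Genericity can be weakened, and is unnecessary if one player's frustration allows all to restart. We apply the results to two-player games, oligopoly, voting, coalition formation and school choice.

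## 1 Introduction

Theories of cooperation differ widely in what they ask of the players. At one extreme is the farsighted stable set of Harsanyi (1974), Chwe (1994) and Ray and Vohra (2015). A coalition contemplating a move works out who will move next, and who after that, and compares the final outcome with the status quo. At the other extreme is reinforcement learning. A player need know nothing about the game. She stays put when her payoff meets her aspiration, and tries something else when it does not.

Bendor, Mookherjee and Ray (2001), henceforth BMR, found that two reinforcement learners can sustain efficient outcomes that are not Nash equilibria. A deviation disappoints the opponent, and the resulting search leads both back to cooperation. They remarked that this resembles the behavior of forward-looking players. Their analysis leaves two large questions open. Is the resemblance an instance of some general principle? And can the players find such outcomes when their initial aspirations are arbitrary?

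This paper identifies the principle, and answers the second question for a variant of their model. The starting point is an observation about Harsanyi's definition. A state $z$ farsightedly dominates $x$ if there is a chain of moves from $x$ to $z$ in which every mover, at the time she moves, earns less than she would at $z$. But this is exactly the condition under which a reinforcement learner moves, if she aspires to her payoff at $z$. *An aspiration inherited from the past can do the work of a forecast.*

It remains to show that aspirations acquire the right values, with nobody to coordinate them. We work with arbitrary finite games in which coalitions move between mutually accessible states. These include strategic games, network formation, voting and matching. Behavior is restricted only by positive reinforcement, negative reinforcement and trembles, and may otherwise depend on history in any way. Aspirations are revised between rounds, which have finite length. Each player uses only her own payoffs. She may keep her aspiration or adapt it to her earnings, and if she has often been disappointed she may restart from her latest payoff.

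Call a payoff vector *farsighted* if the states that yield it form a farsighted stable set. Our main result, Proposition 3, lets rounds lengthen and trembles vanish slowly, and has three parts.

- Play almost never settles at a payoff that is not farsighted.
- It settles at each farsighted payoff with positive probability.
- In a generic game that has a farsighted payoff, it settles at one with probability one.

All three hold from any initial state and aspirations. In generic games, then, learning comes to rest almost surely or almost never, according to whether a single-payoff farsighted stable set exists. Proposition 4 gives a counterpart with constant round length and tremble probability.

The predictions can differ sharply from those of myopic optimization. In every generic two-player game, play settles at an efficient and individually rational outcome. The inefficient "protected" equilibria that are stable in BMR disappear. In school choice with single seats, myopic improvement leads to a stable matching. Reinforcement learners instead reach a matching that is efficient for the students, even when no stable matching is.

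The results concern stable sets with a single payoff vector. This is the class that Ray and Vohra (2015) characterize for characteristic function games. We do not provide a foundation for stable sets with several payoffs.

Sections 2 and 3 describe behavior within and across rounds. Section 4 relates consistent aspirations to farsighted stability, and Section 5 contains the convergence results. Section 6 shows that two of the assumptions cannot simply be dropped. Applications follow in Section 7, related work in Section 8, and open questions in Section 9. Section 10 concludes. Proofs not given in the text are in the Appendix.

## 2 Behavior within a Round

### 2.1 The Game

There is a set $I$ of $n\ge2$ players and a set $X$ of $m\ge2$ states. Player $i$ earns $u_i(x)$ in state $x$. For distinct states $x,y$, a possibly empty family $E(x,y)$ lists the nonempty coalitions that can replace $x$ by $y$. If there is such a coalition, we call $x\to y$ a *move*. We assume throughout that every state can be reached from every other by a sequence of moves.

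In a strategic game the states are action profiles, and a coalition can change the actions of its members. In network formation the states are graphs, a pair can add a link, and either end can remove it.

A *payoff* is a vector $v\in u(X)$, and $X(v)=\{x:u(x)=v\}$. Vector inequalities are componentwise. The game is *generic* if no player is indifferent between two states. Fix $\gamma>0$ such that any two distinct payoff levels of the same player differ by at least $\gamma$.

### 2.2 Reinforcement and Trembles

A round consists of $N$ plays $x_1,\dots,x_N$, starting from the last state $x_0$ of the previous round. Aspirations $h=(h_1,\dots,h_n)$ are fixed during the round. Player $i$ is *dissatisfied* at $x$ if $u_i(x)<h_i$.

A move $x\to y$ is an *$h$-move* if some coalition in $E(x,y)$ consists entirely of players dissatisfied at $x$. An *$h$-path* is a finite, possibly empty, sequence of consecutive $h$-moves.

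Fix $p\in(0,1)$ and $r\ge1$, and let $\eta\in(0,\frac12]$ be the tremble probability. Conditional on any history ending in state $x$, we require the following of the next transition.

**Positive Reinforcement (PR).** With probability at least $1-\eta$, the state stays at $x$ or changes by an $h$-move.

**Negative Reinforcement (NR).** Each $h$-move from $x$ has probability at least $p$.

**Trembles (TR).** Each move from $x$ has probability at least $\eta^r$, and so does staying at $x$.

In a strategic game these hold if dissatisfied players independently redraw their actions, while satisfied players do so with probability $\eta/n$. In general one can think of random proposals, which dissatisfied players accept and satisfied players almost always refuse. Nobody needs to know what a move will yield, even at the next play.

## 3 Aspiration Revision between Rounds

Fix $\beta\in(0,\frac1{n+1})$, $\tau\in[0,1)$ and $\kappa\in[0,\gamma)$. At the end of a round, player $i$ summarizes her payoffs in that round by a *benchmark* $g_i$. We require that

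$$
w-\kappa\le g_i\le w\quad\text{whenever she earned } w \text{ in all but at most }\beta N\text{ plays.}\tag{1}
$$

Payoffs, benchmarks and initial aspirations lie in some bounded interval $J$, which may be as large as desired.

The median payoff satisfies (1). So does the mean payoff less a tolerance $\delta<\gamma/2$, with $\kappa=2\delta$, provided $\beta$ times the range of payoffs is at most $\delta$.

A player is *frustrated* if she was dissatisfied in more than $\beta N$ plays of the round. There are three ways to set the next aspiration $h_i'$.

- **Keep:** $h_i'=h_i$.
- **Adapt:** $h_i'=\tau h_i+(1-\tau)g_i$.
- **Restart:** $h_i'=u_i(x_N)$.

Every player may keep or adapt. Only a frustrated player may restart. We assume that each combination of permitted choices has conditional probability at least $p$. Independent randomization is an example.

With the mean benchmark, adaptation of $h_i+\delta$ is the averaging rule in equation (8) of BMR, and $\delta$ is the disappointment threshold discussed in their Section 10. Keeping and restarting are additions. A restart represents a player who loses confidence in a standard that keeps failing her.

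We also consider a variant, *contagious frustration*, in which everyone may restart whenever someone is frustrated. Unless we say otherwise, our propositions hold for both versions.

## 4 Consistent Aspirations and Farsighted Stable Sets

A state $z$ *farsightedly dominates* $x\ne z$ if there are states $x=y_0,y_1,\dots,y_k=z$ and coalitions $S_l\in E(y_l,y_{l+1})$ such that

$$
u_i(y_l)<u_i(z)\qquad\text{for all } i\in S_l \text{ and all } l<k.
$$

A set of states is a *farsighted stable set* if no member is farsightedly dominated by a member (internal stability), and every nonmember is (external stability). A payoff $v$ is *farsighted* if $X(v)$ is such a set.

**PROPOSITION 1.** *A payoff $v$ is farsighted if and only if every state has a $v$-path to $X(v)$. Every farsighted stable set with a single payoff $v$ equals $X(v)$. Every farsighted payoff is Pareto-efficient in $u(X)$.*

To see this, note that $z$ farsightedly dominates $x\neq z$ exactly when a $u(z)$-path leads from $x$ to $z$. Moreover, no $v$-move starts at a state with $u(x)\ge v$. So $X(v)$ is always internally stable, and the path condition is external stability. A state with $u(x)\ge v$ is not dominated by any state with payoff $v$. It must therefore belong to any stable set with that single payoff, which gives the other two assertions.

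Say that $h_i$ *matches* a payoff level $v_i$ if $v_i-\gamma<h_i\le v_i$. Player $i$ is then dissatisfied exactly when she earns less than $v_i$. Aspirations match $v$ if this holds for every player. This is our version of BMR's consistency of aspirations with payoffs. Aspirations can match at most one payoff.

Call a round *calm at $v$* if all but at most $\beta N$ of its plays yield $v$.

**PROPOSITION 2.** *There are $c,\eta_0,N_0>0$ such that the following holds whenever $\eta\le\eta_0$, $N\ge N_0$, and a round begins with aspirations that match a payoff $v$.*

*(i) If $v$ is farsighted, the round fails to be calm at $v$ with probability at most $e^{-cN}$. After a calm round, aspirations still match $v$.*

*(ii) If $v$ is not farsighted, the round fails to be calm at $v$ with probability at least $\eta^{2mr}(1-\eta)^N$.*

With $\eta=1/N$, for instance, the first bound is exponentially small in $N$, and the second only polynomially small. A farsighted payoff is restored by the dissatisfied players after any disturbance. For any other payoff, a bounded number of trembles leads to a state from which only further trembles can restore it. Notice that these two probability bounds do not involve the rule for revising aspirations.

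## 5 Convergence to Farsighted Payoffs

Let round $T=1,2,\dots$ have length $N_T$ and tremble probability $\eta_T$, where

$$
\frac{N_T}{\log T}\to\infty
\qquad\text{and}\qquad
\frac{\eta_TN_T+\log(1/\eta_T)}{\log T}\to0. \tag{2}
$$

An example is $N_T=10+\lceil(\log T)^2\rceil$ and $\eta_T=1/N_T$. The same schedule serves for every game. Play *settles at $v$* if the fraction of plays in round $T$ that yield $v$ tends to one.

Matching and coalition formation games are not generic, since players are indifferent to how others are grouped. We therefore use a weaker condition. Let $B$ be a nonempty set of players and $w\in\mathbb R^B$. Give the members of $B$ aspirations $w$, and give everyone else aspiration $-\infty$. Say that $w$ is *farsighted for $B$* if, at these aspirations, every state has a path to a state with $u_B=w$. In other words, $B$ can restore $w$ without help.

**Definition.** The game is *regular* if, whenever $w$ is farsighted for a nonempty set $B$, some farsighted payoff $v$ has $v_B=w$.

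Generic games are regular. In such a game only one state $z$ has $u_B(z)=w$, and the paths by which $B$ reaches it are $u(z)$-paths.

We can now state the main result.

**PROPOSITION 3.** *Assume (2). From any initial state and any initial aspirations:*

*(a) If $v$ is not farsighted, play settles at $v$ with probability zero.*

*(b) If $v$ is farsighted, play settles at $v$ with positive probability.*

*(c) Suppose that a farsighted payoff exists, and that either the game is regular or frustration is contagious. Then almost surely play settles at a farsighted payoff, and aspirations match that payoff from some round onward.*

Parts (a) and (b) need neither regularity nor contagion. In part (c), with the median benchmark, aspirations converge to the farsighted payoff itself. This is because benchmarks eventually equal it, and everyone almost surely adapts infinitely often.

The main step is to show that aspirations can reach a farsighted payoff from anywhere. The difficulty is that contented players never restart, so the process cannot simply search through all aspiration vectors. The argument instead removes players one at a time.

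Call a player *passive* if her aspiration is so low that nothing dissatisfies her. If play can be trapped where someone is always dissatisfied, then some player can be frustrated. She may restart at a bad moment and become passive. If there is no such trap, the active players can raise their aspirations to an outcome that is efficient for them. Either this creates a trap, or they can restore that outcome unaided from every state. In the latter case regularity supplies a farsighted payoff that satisfies everyone, and aspirations can rise to it. The same is true if all players have become passive. The whole procedure takes a bounded number of rounds and a bounded number of trembles.

The same argument applies when the parameters do not change over time.

**PROPOSITION 4.** *Suppose that a farsighted payoff exists, and that either the game is regular or frustration is contagious. There are positive constants $C,c',\eta_1,N_0$ such that, for constant $\eta\le\eta_1$ and $N\ge N_0$, and from any initial condition, the fraction $F_T$ of plays in round $T$ whose payoff is not farsighted satisfies*

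$$
\limsup_{T\to\infty}\mathbb E F_T\le C\left(\eta+\frac1N+\eta^{-C}e^{-c'N}\right).
$$

*The expected number of rounds before aspirations first match a farsighted payoff is at most $C\eta^{-C}e^{C\eta N}$.*

The constants depend only on the game and on $p,r,\beta,\tau,\kappa,\gamma$ and $J$. With $\eta=1/N$, a farsighted payoff is found in expected time polynomial in $N$ and retained for an expected time exponential in $N$.

The first bound also vanishes if $N\to\infty$ first and $\eta\to0$ afterwards. But the second then grows without limit. This is why the long run with long finite rounds can differ from that with the infinite rounds of BMR.

## 6 The Role of Restarts and Regularity

*Averaging alone does not ensure convergence.* Take matching pennies, perturbed so that it is generic, with winning and losing payoffs within $0.01$ of one and zero. It has a farsighted payoff by Proposition 5 below. Use the mean benchmark and the schedule given after (2), but forbid restarts. Let aspirations start in $[\frac14,\frac34]$. Let the loser switch and the winner stay, except with probability $\eta$.

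Apart from these exceptions, the winner alternates. If at most a tenth of a round's transitions are exceptions, each player wins between 40 and 60 percent of the plays, and aspirations remain in $[\frac14,\frac34]$. By Hoeffding's inequality and (2), this happens in every round with positive probability. Play then never settles.

*Without contagion, regularity cannot simply be dropped.* Consider three players and three states:

| state | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|
| $x$ | 1 | 0 | 0 |
| $y$ | 1 | 0 | 1 |
| $z$ | 0 | 1 | 0 |

Either of players 1 and 2 can make any move alone, and no other coalition can move. The only farsighted payoff is $u(z)$.

Start at $x$ with $h_1=1$ and $h_2=0$. Apply Lemma 1 of the Appendix to the set $\{x,y\}$, using (TR) for the finitely many early rounds. With positive probability, no round has more than a fraction $\beta$ of its plays at $z$. Players 1 and 2 are then never frustrated, and their aspirations continue to match $(1,0)$. Play does not settle at $u(z)$, and by Proposition 3(a) it almost surely settles nowhere else. Nothing in the payoffs of players 1 and 2 tells them that player 3 has failed to come to rest.

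## 7 Applications

In this section we assume (2), and do not require contagion. The descriptions of farsighted payoffs are largely known, and are proved here because conventions about moves vary. The conclusions about learning follow from Proposition 3.

### 7.1 Two-Player Games

**PROPOSITION 5.** *Every generic two-player strategic game has a farsighted payoff. From any initial aspirations, play almost surely settles at a Pareto-efficient action pair that gives each player at least her pure maxmin payoff.*

In the Prisoners' Dilemma the only such pair is mutual cooperation. In BMR, mutual defection is also stable, because it survives any single tremble. With finite rounds, however, a double tremble can establish cooperation for a whole round, and aspirations then begin to rise.

Singleton farsighted stable sets of two-player games are studied by Kawasaki (2015) and by Bloch and van den Nouweland (2021). The row-and-column argument in our proof is a form of the latter's block partition property.

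### 7.2 Oligopoly

Consider a strategic game among any number of firms. Suppose that some profile gives every firm a positive profit. Suppose also that each firm can flood the market, making all profits nonpositive whatever the others do.

Every efficient payoff $v$ with positive components is farsighted. Outside $X(v)$ some firm is dissatisfied. Once it floods the market all are dissatisfied, and they can move to $X(v)$.

The game is also regular, because no vector $w$ is farsighted for a proper subset $B$. If an outsider is flooding the market, $B$ can earn nothing positive, so $w\le0$. But then $B$ never leaves a profile at which all profits are positive. Hence *the firms almost surely settle at an outcome that is efficient for them.*

### 7.3 Majority Voting

An odd number of voters have strict preferences over finitely many policies. Any majority can replace the current policy by any other. This game is generic.

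A Condorcet winner $z$ has a farsighted payoff, since at any other policy a majority earns less than at $z$. Conversely, if a majority prefers $y$ to $z$, then no $u(z)$-move starts at $y$. So *play almost surely settles at the Condorcet winner if there is one, and almost surely fails to settle otherwise.* The voters achieve this without ever comparing a proposal with the status quo.

### 7.4 Coalition Formation and Marriage

A family of permissible coalitions includes all singletons. Each player strictly ranks the permissible coalitions that contain her. A state is a partition into permissible coalitions. Any permissible coalition can form, and the partners its members abandon become single. A partition is in the *core* if no permissible coalition is strictly preferred by all its members.

**PROPOSITION 6.** *The farsighted payoffs are those of core partitions. If the game restricted to each subset of players has a nonempty core, then the game is regular, and play almost surely settles at a core partition.*

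Marriage markets satisfy this condition (Gale and Shapley (1962)). For the static part, see Diamantoudi and Xue (2003) and Mauleon, Vannetelbosch and Vergote (2011).

### 7.5 School Choice

The players are students. Each school has one seat and a strict priority order over students. Each student strictly ranks the schools and the option of staying out. A state is a matching. A student can give up her seat, move to a vacant school, or displace a student of lower priority, who becomes unassigned.

The *top trading cycles* matching (Abdulkadiroğlu and Sönmez (2003)) is constructed as follows. Each remaining student points to her best remaining option, and each remaining school to its highest-priority remaining student. A student who prefers to stay out is removed. The students in a cycle are removed together with the schools they point to, which are assigned to them. This is repeated until no student remains. Atay, Mauleon and Vannetelbosch (2022a,b) discovered that this matching is farsightedly stable.

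**PROPOSITION 7.** *The school choice game is regular, and the top trading cycles payoff is farsighted. Play almost surely settles at a matching that is Pareto-efficient for the students, and settles at the top trading cycles matching with positive probability.*

Random myopic improvements lead instead to a stable matching (Roth and Vande Vate (1990)). The two predictions can be disjoint.

For example, let student 1 prefer school $b$ to $a$, let student 2 prefer $a$ to $b$, and let both prefer either school to staying out. Student 3 finds only $a$ acceptable. Priorities are $1,3,2$ at $a$ and $2,1,3$ at $b$. The unique stable matching puts 1 at $a$ and 2 at $b$. Neither can be displaced from these seats, so a farsighted payoff gives each at least that much. Efficiency then requires that they exchange schools. Reinforcement learners almost surely make the exchange and keep it.

## 8 Related Literature

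The closest paper is BMR, from which we take the division into rounds, the qualitative treatment of reinforcement, and the consistency of aspirations. For two players they show that pure stable outcomes are individually rational, and are efficient or protected Nash equilibria. They prove convergence from intermediate aspirations, and globally in a class of symmetric games with common aspirations. They list finite rounds, in the spirit of Robson and Vega-Redondo (1996), and additional players as topics for further work.

Our model does not contain theirs. Besides changing the revision rule, we take reinforcement in the pure form used by Karandikar, Mookherjee, Ray and Vega-Redondo (1998), rather than as an adjustment of mixed propensities.

That paper and Cho and Matsui (2005) obtain cooperation in classes of $2\times2$ games. Chasparis, Arapostathis and Shamma (2013) treat coordination games with many players. Arieli and Babichenko (2012) and Marden, Young and Pao (2014) construct payoff-based rules that reach efficient outcomes in broad classes of strategic games. Nax and Pradelski (2015) and Nax (2019) study aspiration dynamics that lead to the core. These papers do not connect learning with farsighted dominance.

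Several of our devices are borrowed. Restarting from the current payoff resembles the behavior of discontented players in Young (2009). Reviewing long blocks of play, and changing parameters slowly to obtain convergence, are familiar from Foster and Young (2006) and Germano and Lugosi (2007).

Dynamic foundations for farsighted stability have relied on players with correct expectations about the continuation of play. Examples are Harsanyi (1974), Konishi and Ray (2003), Dutta and Vohra (2017) and Ray and Vohra (2019). Adaptive processes have generally been associated with myopic concepts, as in Jackson and Watts (2002) and Demuynck, Herings, Saulle and Seel (2019). We know of no earlier result identifying the limits of a payoff-based learning process with the single-payoff farsighted stable sets of a general game.

## 9 Extensions

A single aspiration vector gives only partial information about a set $Z$ with several payoffs. Let $\underline h$ and $\overline h$ be the componentwise minimum and maximum of $u$ on $Z$. If every state has an $\underline h$-path to $Z$, then $Z$ is externally stable. If no $\overline h$-move starts in $Z$, then $Z$ is internally stable. Both statements follow as in Proposition 1. Thus modest aspirations deliver one half of stability, and ambitious aspirations the other. The two vectors coincide only when $Z$ has a single payoff. Learning other stable sets would presumably require aspirations that vary with circumstances.

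Three further questions remain open. We have not determined which farsighted payoff is most likely when there are several. We have not described long-run play when there is none. And our bounds, although polynomial in $N$ when $\eta=1/N$, grow very quickly with the size of the game.

## 10 Concluding Comments

A common objection to farsighted stability is that people cannot follow long chains of deviations. For single-payoff stable sets, our results show that they need not. A player who has grown used to a payoff keeps moving until she regains it. To a deviator, this has the same consequences as the response of someone who foresaw the end of the chain.

This matters for the interpretation of evidence. When experienced subjects reach a farsighted outcome rather than a myopic one, the outcome alone does not show that they looked ahead.

## Appendix: Proofs

All probability bounds for a round are conditional on an arbitrary history before it. We use two standard facts (see Williams (1991)).

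- *The Azuma–Hoeffding inequality.* A martingale with $M_0=0$ and increments bounded by one in absolute value satisfies $\Pr(M_N\le-a)\le e^{-a^2/(2N)}$ for $a>0$.
- *Lévy's extension of the Borel–Cantelli lemma.* For an adapted sequence of events, almost surely infinitely many occur if their conditional probabilities have infinite sum.

Put

$$
\theta=(p/2)^m,\qquad c=\frac{\theta^2\beta^2}{8},\qquad \eta_0=\frac{\theta\beta}{4},\qquad N_0=\max\left\{\frac{8}{\theta\beta},\frac{2m}{\beta}\right\}.
$$

**LEMMA 1.** *Suppose that no $h$-move starts in $Z\subseteq X$, and every state has an $h$-path to $Z$. Let $D$ be the number of plays outside $Z$ in a round with aspirations $h$. Then $\mathbb ED\le(2+\eta N)/\theta$. If $b>0$, $\eta\le\theta b/4$ and $N\ge8/(\theta b)$, then*

$$
\Pr(D>bN)\le \exp(-\theta^2b^2N/8).
$$

**Proof.** Let $d(x)\le m-1$ be the length of a shortest $h$-path from $x$ to $Z$. Put $\varphi(x)=(p/2)^{d(x)}\in[\theta,1]$, and let $\mathbb E_t$ denote expectation given the history up to $x_t$.

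If $x_t\notin Z$, then by (NR) the next transition reduces $d$ by one with probability at least $p$. Hence $\mathbb E_t\varphi(x_{t+1})\ge2\varphi(x_t)\ge\varphi(x_t)+\theta$. If $x_t\in Z$, then (PR) gives $\mathbb E_t\varphi(x_{t+1})\ge1-\eta$. In both cases

$$
\mathbb E_t\varphi(x_{t+1})-\varphi(x_t)\ge\theta\,\mathbf 1\{x_t\notin Z\}-\eta .
$$

Let $M$ be the martingale with $M_0=0$ and increments $\varphi(x_{t+1})-\mathbb E_t\varphi(x_{t+1})$. Summing over $t=0,\dots,N-1$, and allowing for the last play, gives

$$
\theta D\le 2+\eta N-M_N .
$$

Taking expectations proves the first claim. Under the stated conditions, $D>bN$ implies $M_N\le-\theta bN/2$. The Azuma–Hoeffding inequality proves the second. ■

Call a nonempty set $Y\subseteq X$ *$h$-closed* if no $h$-move leaves it. In Lemmas 2–4, all rounds have length at least $N_0$.

**LEMMA 2.** *Let $Y$ be $h$-closed, and let $y$ be a state, which may depend on the first $N-m$ plays of the round. With probability at least $\eta^{2mr}(1-\eta)^N$, the plays $x_m,\dots,x_{N-m}$ all lie in $Y$ and $x_N=y$. These plays in $Y$ number at least $(1-\beta)N$.*

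**Proof.** Any state can be reached from any other in exactly $m$ transitions, each a move or a stay. By (TR), $x_m\in Y$ with probability at least $\eta^{mr}$. By (PR), each of the next $N-2m$ transitions remains in $Y$ with probability at least $1-\eta$. The last $m$ lead to $y$ with probability at least $\eta^{mr}$. Finally, $2m\le\beta N$. ■

A *step* is a round in which the event of Lemma 2 occurs, followed by a specified combination of permitted revisions. The combination may depend on what happened in the round. Any step has conditional probability at least

$$
s=p\,\eta^{2mr}(1-\eta)^N .
$$

A procedure that requires at most $k$ consecutive steps, each chosen in the light of the past, is therefore completed with probability at least $s^k$. If the parameters vary, we use the smallest value of $s$ over the $k$ rounds.

Choose an integer $L\ge1$ with $\tau^L|J|<\gamma-\kappa$, where $|J|$ is the length of $J$. Player $i$ is *passive* if $h_i\le\min_xu_i(x)$, and *active* otherwise. Aspirations $h$ are *secure* if every state has an $h$-path to a state with $u\ge h$.

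**LEMMA 3.** *(i) If $u(z)\ge h$ and $B\subseteq I$, then in $L$ steps the aspirations of $B$ can be made to match $u_B(z)$, with the others unchanged.*

*(ii) If $h$ is not secure, then in one step some active player can be made passive, with the other aspirations unchanged. Under contagious frustration, aspirations can instead be set to $u(y)$ for any given state $y$.*

**Proof.** (i) The set $\{z\}$ is $h$-closed. Apply Lemma 2 with $Y=\{z\}$ and $y=z$. Let the members of $B$ adapt and the others keep. By (1), for $i\in B$ the gap $e_i=u_i(z)-h_i$ remains nonnegative, and its new value is at most $\tau e_i+(1-\tau)\kappa$. So the step can be repeated. After $L$ steps, $0\le e_i\le\tau^L|J|+\kappa<\gamma$.

(ii) Take a state with no $h$-path to $\{u\ge h\}$, and let $Y$ be the set of states reachable from it by $h$-paths. Then $Y$ is $h$-closed, and someone is dissatisfied at each of its states. If $x_m,\dots,x_{N-m}$ lie in $Y$, some player $j$ is dissatisfied in at least $(1-\beta)N/n>\beta N$ of these plays. She is active and frustrated, and can be identified from the first $N-m$ plays.

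Let $y$ minimize $u_j$. Let $j$ restart and the others keep. This makes $j$ passive. Under contagious frustration, use the given $y$ and let everyone restart. ■

**LEMMA 4.** *Suppose that a farsighted payoff exists, and that either the game is regular or frustration is contagious. From any history, aspirations can be made to match a farsighted payoff in at most $K=n(L+1)+2L$ steps.*

**Proof.** Suppose first that the game is regular. We proceed in stages. At the start of a stage, let $h$ be the aspirations and $B$ the set of active players.

If $B$ is empty, then $h\le v$ for any farsighted $v$, and Lemma 3(i) completes the procedure. If $h$ is not secure, apply Lemma 3(ii) and begin a new stage.

Otherwise choose $z$ to maximize $\sum_{i\in B}u_i$ over the nonempty set $\{u\ge h\}$, and put $w=u_B(z)$. By Lemma 3(i), reach aspirations $h'$ that match $w$ on $B$ and leave the others passive. A state satisfies $u\ge h'$ if and only if $u_B\ge w$. Any such state also satisfies $u\ge h$. The choice of $z$ therefore gives

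$$
\{u\ge h'\}=\{u_B=w\}. \tag{3}
$$

If $h'$ is not secure, apply Lemma 3(ii) and begin a new stage.

Suppose that $h'$ is secure. The $h'$-moves are exactly those available when $B$ has aspirations $w$ and the others have aspiration $-\infty$. By (3), $w$ is farsighted for $B$. Regularity gives a farsighted payoff $v$ with $v_B=w$. Since the other players are passive, $h'\le v$. Lemma 3(i), applied to all players, completes the procedure.

Each stage before the last reduces the number of active players and takes at most $L+1$ steps. There are at most $n$ such stages, and the last stage takes at most $2L$ steps.

Now suppose that frustration is contagious. If $h$ is not secure, Lemma 3(ii) sets aspirations to a farsighted payoff in one step. If $h$ is secure, choose $z$ to maximize $\sum_{i\in I}u_i$ over $\{u\ge h\}$. Use Lemma 3(i) to reach $h'$ matching $u(z)$. As before, $\{u\ge h'\}=X(u(z))$. If $h'$ is secure, then $u(z)$ is farsighted. If not, apply Lemma 3(ii). ■

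**Proof of Proposition 2.** Since $h$ matches $v$, the $h$-moves are the $v$-moves.

For (i), apply Lemma 1 with $Z=X(v)$ and $b=\beta$. In a calm round nobody is frustrated, so nobody restarts. By (1), each benchmark lies in the interval $(v_i-\gamma,v_i]$. Keeping or adapting leaves $h_i$ in that interval.

For (ii), take a state with no $v$-path to $X(v)$. The states reachable from it by $v$-paths form an $h$-closed set disjoint from $X(v)$. Apply Lemma 2, noting that $1-\beta>\beta$. ■

**Proof of Proposition 3.** By (2), $N_T\to\infty$ and $\eta_T\to0$. So the lemmas and Proposition 2 apply from some round onward. Moreover,

$$
\sum_Te^{-aN_T}<\infty\qquad\text{for every }a>0. \tag{4}
$$

Since $1-\eta\ge e^{-2\eta}$, condition (2) also implies that the step probability in round $T$ satisfies $s_T=T^{-o(1)}$.

Consider a procedure that can be started from any history and requires at most $k$ steps. Divide the late rounds into consecutive blocks of $k$, and attempt it once in each block. For large $l$, the attempt in block $l$ succeeds with conditional probability at least $l^{-1/2}$. By Lévy's lemma, *the procedure is almost surely completed infinitely often.*

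(a) Let $v=u(z)$ not be farsighted. We give a procedure of at most $L+2$ steps that produces a round not calm at $v$.

First apply Lemma 2 with $Y=X$ and $y=z$. If this round is not calm at $v$, stop. If it is calm, every player with $h_i>v_i$ is frustrated. Let these players restart and the others keep, so that the new aspirations are at most $v$. By Lemma 3(i), make them match $v$. Then apply Lemma 2 to a closed set disjoint from $X(v)$, as in Proposition 2(ii).

Thus almost surely infinitely many rounds are not calm at $v$, and play does not settle there.

(b) Let $v=u(z)$ be farsighted. By (4), choose $T_0$ such that the lemmas and Proposition 2 apply from $T_0$ onward, and $\sum_{T\ge T_0}e^{-cN_T}<1$.

By (TR), with positive probability the state reaches $z$ within $m$ plays of round $T_0$ and stays there for the rest of the round. Every player with $h_i>v_i$ is then frustrated. Let these players restart and the others keep, and apply Lemma 3(i). So with positive probability, aspirations match $v$ in round $T_0+L+1$.

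Conditional on this, Proposition 2(i) shows that they match $v$ forever with probability at least $1-\sum_{T\ge T_0}e^{-cN_T}>0$.

It remains to show that play then settles. For $b>0$, consider the event that aspirations match $v$ in round $T$ and more than $bN_T$ plays lie outside $X(v)$. By Lemma 1 and (4), these events have summable probabilities, so almost surely only finitely many occur. Take $b=1,\frac12,\frac13,\dots$. Almost surely, if aspirations eventually always match $v$, then play settles at $v$.

(c) By Lemma 4, aspirations almost surely match a farsighted payoff in infinitely many rounds. By Proposition 2(i) and (4), almost surely there are only finitely many rounds in which they match such a payoff and then cease to match it. So they match a single farsighted payoff from some round onward. The last paragraph of (b) completes the proof. ■

**Proof of Proposition 4.** Let $a_T$ be the probability that aspirations in round $T$ match no farsighted payoff. By Lemma 4, a match is reached within $K$ rounds with conditional probability at least $s^K$. By Proposition 2(i), the probability that a match is lost during $K$ given rounds is at most $Ke^{-cN}$. Hence

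$$
a_{T+K}\le(1-s^K)a_T+Ke^{-cN},
\qquad\text{so}\qquad
\limsup_Ta_T\le Ks^{-K}e^{-cN}.
$$

The expected time to a first match is at most $Ks^{-K}$. Lemma 1 gives $\mathbb EF_T\le a_T+(\eta+2/N)/\theta$. Finally,

$$
s^{-K}\le p^{-K}\eta^{-2mrK}e^{2K\eta N}.
$$

Take $\eta_1=\min\{\eta_0,c/(4K)\}$, $c'=c/2$, and $C$ sufficiently large. ■

**Proof of Proposition 5.** Player 1 chooses rows. Let $w$ be her pure maxmin payoff, and $R$ a row that guarantees it. Let $z$ maximize $u_2$ subject to $u_1\ge w$, and put $v=u(z)$. By genericity, $z$ is efficient.

Suppose that $v$ is not farsighted. Then some $v$-closed set $Y$ excludes $z$. At each cell of $Y$ at least one player is dissatisfied, by efficiency and genericity. They are not both dissatisfied, since they could then move to $z$. So each cell of $Y$ is of one of two types.

- *Type 1:* $u_1>v_1$ and player 2 is dissatisfied. Then $Y$ contains the cell's row.
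- *Type 2:* $u_2>v_2$ and player 1 is dissatisfied. Then $Y$ contains the cell's column.

We claim that some row consists entirely of type 1 cells. This is immediate if $Y$ has no cell of type 2. Otherwise $Y$ contains a column, which meets $R$. On $R$ we have $u_1\ge w$, and hence $u_2\le v_2$, so $R$ has no cell of type 2. The meeting cell is therefore of type 1. It follows that $R\subseteq Y$, and that all its cells are of type 1.

Such a row guarantees player 1 more than $v_1\ge w$, contradicting the definition of $w$. So $v$ is farsighted, and Proposition 3(c) applies.

Every farsighted payoff is efficient by Proposition 1. A payoff $v'$ with $v_1'<w$ is not farsighted, since $R$ is $v'$-closed and disjoint from $X(v')$. The same argument applies to player 2. ■

**Proof of Proposition 6.** Preferences are strict, so a player's payoff identifies her coalition. Let $\pi$ be a partition and $v=u(\pi)$.

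Suppose that all members of a permissible coalition $S$ prefer it to their coalitions in $\pi$. Start from a partition containing $S$. Its members are satisfied, so $S$ persists along every $v$-path. Thus $v$ is not farsighted.

Now let $\pi$ be in the core, and start from any partition. Each nonsingleton coalition not in $\pi$ has a dissatisfied member, who can dissolve it by leaving. Once all these are dissolved, each missing coalition of $\pi$ consists of single players. They are dissatisfied, because no singleton blocks $\pi$, so the coalition can form. Thus $v$ is farsighted.

For regularity, let $w$ be farsighted for a proper subset $B$. Starting from the partition into singletons, members of $B$ can form coalitions only within $B$. So $w$ corresponds to a partition of $B$. Combine it with a core partition of $I\setminus B$. From any state, $B$ can first reach its partition. The others can then reach theirs, by the preceding paragraph, without disturbing $B$. The combined payoff is farsighted, and Proposition 3(c) applies. ■

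**Proof of Proposition 7.** Give each student her top trading cycles payoff as her aspiration, and start from any matching. We place the students in their order of removal. Suppose that those removed earlier already have their assignments. The remaining students then occupy only remaining schools.

A student who is next removed because she prefers to stay out is dissatisfied with any seat she holds, and can give it up.

Otherwise the next group is a cycle $i_1,\dots,i_k$ with schools $o_1,\dots,o_k$. Here $i_l$ has the highest remaining priority at $o_l$, and her best remaining option is $o_{l+1}$, with indices taken modulo $k$. She is dissatisfied unless she holds $o_{l+1}$.

If all members hold their assignments, there is nothing to do. Otherwise some $i_l$ is dissatisfied, and takes $o_l$ if she does not already hold it. For $k=1$ this completes the cycle.

For $k\ge2$, student $i_{l-1}$ is now dissatisfied, and can likewise take $o_{l-1}$. Continuing backwards around the cycle, we reach a matching in which each $i_j$ holds $o_j$. All members are dissatisfied. They give up their seats one at a time, and then take their assigned schools, which are vacant. No earlier student is disturbed. This proves that the top trading cycles payoff is farsighted.

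Now let $w$ be farsighted for $B$. It specifies an assignment for each member of $B$. Complete it by applying top trading cycles to the other students and the remaining schools. From any matching, $B$ can first reach its assignments, and the argument above then places everyone else. So the game is regular. The remaining assertions follow from Propositions 1 and 3. ■
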